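# Optimal Exponential Concentration Inequalities for Rényi Divergence Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh and Póczos constructed an estimator of the Rényi-$\alpha$ divergence between two $\beta$-Hölder densities on $[0,1]^d$ that is sub-Gaussian at scale $n^{-1/2}$ and has bias $O(n^{-\beta/(\beta+d)})$. We obtain the same concentration with bias $O(n^{-2\beta/d})$, for every $\beta$ and $d$ and without boundary conditions. No estimator with this concentration has bias of smaller order. We also show that the smallest worst-case probability of an error larger than $\varepsilon$ has exponent of order $\min\{n\varepsilon^2,\,n^2\varepsilon^{2+d/(2\beta)}\}$, and that one estimator attains this exponent for all $\varepsilon$ at once.

## 1. Introduction

Learning methods that take distributions as inputs often need many divergence estimates to be accurate simultaneously. A union bound provides this if each estimate fails with exponentially small probability. It is therefore important to understand the tails of a divergence estimator as well as its mean squared error.

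Singh and Póczos (2014a) proved a tail bound for a kernel plug-in estimator of the Rényi-$\alpha$ divergence. Their densities are $\beta$-Hölder on $[0,1]^d$, bounded above and below, and have vanishing derivatives at the boundary. With $n$ observations from each density, their estimator deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-cn\varepsilon^2}$. Its bias is $O(n^{-\beta/(\beta+d)})$.

This leaves two questions. How small can the bias be if this concentration is to be kept? And how small can the probability of missing the true divergence by $\varepsilon$ be made?

**Our main contribution** is to answer both questions up to constants, for every smoothness and dimension. The upper bounds come from a new estimator, and the lower bounds apply to all estimators.

### Organization

Section 2 reviews earlier work, and Section 3 sets up the problem. The estimator is defined in Section 4. The results are stated in Section 5 and proved in Section 6. Section 7 compares the bounds in an example, and Section 8 concludes.

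## 2. Related Work

The closest work is Singh and Póczos (2014a). It builds on Liu et al. (2012) and was extended to other functionals in Singh and Póczos (2014b). We improve on it in four ways.

1. With the same order of concentration, the bias falls from $n^{-\beta/(\beta+d)}$ to $n^{-2\beta/d}$. The bias is then $O(n^{-1/2})$ as soon as $\beta\ge d/4$, rather than $\beta\ge d$.
2. No condition is imposed at the boundary, and the estimator needs only an upper bound on $\beta$.
3. The new bias is optimal. More generally, we find the optimal bias for each sub-Gaussian variance parameter between $C/n$ and $n^{-\gamma}$, for any fixed $\gamma\in(0,1)$.
4. We find the optimal tail about the true divergence at every confidence level.

For expected error, Krishnamurthy et al. (2014) proved a lower bound of order $n^{-1/2}+n^{-4\beta/(4\beta+d)}$. On periodic Hölder classes, their estimator attains $n^{-1/2}$ for $\beta>d/4$ and $n^{-3\beta/(2\beta+d)}$ for $\beta<d/4$. Further results on expected error and efficiency are given by Kandasamy et al. (2015), Moon et al. (2018), and Berrett and Samworth (2023). For smooth functionals of one density, the rate $n^{-4\beta/(4\beta+d)}$ is reached by a cubic correction (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; see also Robins et al., 2008).

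Any bound on expected error yields a tail bound by taking a median over $\log(1/\delta)$ subsamples, where $\delta$ is the failure probability. For $\beta>d/4$, this already gives the optimal order of deviation about the true value. It does not give our bias bound. For $\beta<d/4$, it loses a factor $\sqrt{\log(1/\delta)}$ in the nonparametric part of the sample size, even when applied to a minimax estimator.

Sreekumar and Kato (2025) prove exponential deviation inequalities for smoothed plug-in and neural estimators of Rényi divergence under different assumptions. In discrete problems, the optimal dependence on confidence is known for distribution testing (Diakonikolas et al., 2018, 2021), where the factor $\sqrt{\log(1/\delta)}$ also appears, and for Rényi entropy of integer order (Skórski, 2026). Ma et al. (2024) develop general high-probability lower bounds. Low (1995) and Derumigny and Schmidt-Hieber (2023) prove trade-offs between bias and variance. Our Theorem 2 is a result of this kind under a sub-Gaussian constraint.

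We borrow several techniques.

- Taylor expansion about a pilot estimate comes from the work on density functionals cited above. Using an independent subsample in each argument of a derivative is as in Koltchinskii and Li (2023).
- The use of McDiarmid's inequality for a plug-in estimate follows Liu et al. (2012) and Singh and Póczos (2014a).
- Confidence levels are combined by intersecting intervals, as in Devroye et al. (2016).
- The lower bounds use the random-sign perturbations of Ingster (1987) and Birgé and Massart (1995).

## 3. Problem and Assumptions

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector and for the volume of a set. The $r$-th derivative of $f$ at $z$ is the multilinear form $\nabla^rf(z)[y_1,\dots,y_r]$, and $y^{(j)}$ denotes $j$ copies of the argument $y$. For $0<a\le1$, $\mathcal Q(a)$ is the partition of $\mathcal X=[0,1]^d$ into dyadic cubes with side in $(a/2,a]$. These partitions are nested.

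A random variable $Z$ is *$V$-sub-Gaussian* if $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2V/2}$ for all real $\lambda$. This implies $\mathbb P(|Z-\mathbb EZ|>\varepsilon)\le2e^{-\varepsilon^2/(2V)}$.

We use the standard converse (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Suppose that, for some number $\theta$,
$$\mathbb P(|Z-\theta|>\varepsilon)\le Ae^{-\varepsilon^2/V}\quad\text{for all }\varepsilon>0. \tag{1}$$
Then $Z$ is $C_AV$-sub-Gaussian, and $\mathbb E|Z-\mathbb EZ|^r\le C_{A,r}V^{r/2}$ for $r\ge1$.

Positive constants $c,C$ may change from line to line. They never depend on $n,h,\varepsilon,p$ or $q$.

### 3.2 Problem

Fix $\alpha\in(0,1)\cup(1,\infty)$. We observe two independent i.i.d. samples of size $n$, from densities $p$ and $q$ on $\mathcal X$. Put $u=(p,q)$ and $f(z_1,z_2)=z_1^\alpha z_2^{1-\alpha}$. The target is
$$D=D_\alpha(p\|q)=\frac{\log F}{\alpha-1},\qquad F=\int_{\mathcal X}f(u(x))\,dx .$$

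### 3.3 Assumptions

**Boundedness.** Throughout, $\kappa_1\le p,q\le\kappa_2$ for known constants $0<\kappa_1<1<\kappa_2$. Thus $u$ takes values in $\Omega=[\kappa_1,\kappa_2]^2$, and $0\le D\le D_{\max}:=\log(\kappa_2/\kappa_1)$. Let $f_->0$ and $f_+$ be the minimum and maximum of $f$ on $\Omega$.

**Smoothness.** Let $\beta,L>0$, and let $\ell$ be the largest integer strictly below $\beta$. The class $\Sigma=\Sigma_\kappa(\beta,L)$ consists of the densities that obey the bounds above and whose partial derivatives $\partial^ip$ of order $\ell$ satisfy
$$|\partial^ip(x)-\partial^ip(y)|\le L|x-y|^{\beta-\ell},\qquad x,y\in\mathcal X.$$

## 4. Estimator

Fix an integer $s\ge1$, which serves as an upper bound on the smoothness, and let $R=16s^2$. Choose a bandwidth $h$ such that
$$v:=\frac1{n^2h^d}\quad\text{satisfies}\quad n^{-1}\le v\le n^{-1/s}. \tag{2}$$
The choice $h=n^{-1/d}$, for which $v=1/n$, is always allowed. Define
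$$H=n^{-1/(2d)},\qquad h_0=n^{-1/d},\qquad h_1=h_2=h,\qquad h_3=\sqrt{h_0h},\qquad \tau_j=nh_j^d .$$
For $j=0,1,2,3$, direct substitution gives
$$h_0^2\le h\le h_j\le h_0\le H,\qquad \tau_j\le\tau_0=1,\qquad n^{-1}\tau_j^{1-j}\le v. \tag{3}$$

Let $P_j$ be the $L^2$ projection onto functions that are polynomial on each cube of $\mathcal Q(h_j)$. The total degree is at most $s$ for $j=0$, and at most $Rs$ for $j=1,2,3$. Write $I_j(x)$ for the cube of $\mathcal Q(h_j)$ containing $x$. Rescaling an orthonormal polynomial basis shows that the kernel of $P_j$ satisfies
$$|K_j(x,y)|\le Ch_j^{-d}\,\mathbf 1\{y\in I_j(x)\}. \tag{4}$$

Let $m=\lfloor n/(2(R+1)^2)\rfloor$. If $m=0$, set $\widehat D_h=0$. Otherwise $m\asymp n$, and we form $(R+1)^2$ disjoint blocks, each containing $2m$ observations from $p$ and $2m$ from $q$. Steps 1–3 use $R+1$ of these blocks, numbered $0,\dots,R$, to estimate $F$.

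**Step 1: pilot.** For each $B\in\mathcal Q(H)$, count the points of block 0 that lie in $B$, separately for the two samples. Divide both counts by $2m|B|$ and clip them to $[\kappa_1,\kappa_2]$. Call the resulting pair $\xi_B\in\Omega$, and set
$$G=\sum_B|B|f(\xi_B).$$

**Step 2: correction.** In each block $i=1,\dots,R$, and for each of the two samples, draw an independent Poisson variable $\nu$ with mean $m$ and keep the first $\min(\nu,2m)$ observations. Let $N_i(S)$ be the number of kept points of block $i$ in a set $S$, counting both samples, and let $N=\sum_{i=1}^RN_i$. Summing over the kept points $X\sim p$ and $Y\sim q$ of block $i$, put
$$\hat u_{i,j}(x)=\frac1m\Big(\sum_XK_j(x,X),\ \sum_YK_j(x,Y)\Big).$$
For $\xi\in\Omega$, define a function on $\mathcal X$ by
$$W_\xi=\sum_{j=0}^3\sum_{r=j}^R\frac{\nabla^rf(\xi)\big[\hat u_{1,j}-\hat u_{1,0},\dots,\hat u_{j,j}-\hat u_{j,0},\ \hat u_{j+1,0}-\xi,\dots,\hat u_{r,0}-\xi\big]}{j!\,(r-j)!}.$$
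In each term, the $i$-th argument depends only on block $i$. We discard crowded cubes and sum over the rest:
$$Z_Q(\xi)=\mathbf 1\{N(Q)\le\log n\}\int_QW_\xi,\qquad \widetilde F=\sum_{B\in\mathcal Q(H)}\ \sum_{Q\in\mathcal Q(h_0),\,Q\subset B}Z_Q(\xi_B).$$

**Step 3: clipping.** With $w=\frac12f_-(1+\log n)^{-R}$, let
$$\widehat F=\operatorname{median}(G-w,\ \widetilde F,\ G+w)\in[f_-/2,\,2f_+].$$
The window is wider than the error of $G$ for large $n$, so it has almost no effect on the bias. It is also narrow enough that $G$ controls all large deviations.

**Step 4: logarithm.** Repeat Steps 1–3 on disjoint groups of blocks to obtain independent copies $\widehat F_0,\dots,\widehat F_R$. Put
$$\widehat D^\circ=\frac1{\alpha-1}\bigg(\log\widehat F_0+\sum_{r=1}^R\frac{(-1)^{r-1}}r\prod_{i=1}^r\Big(\frac{\widehat F_i}{\widehat F_0}-1\Big)\bigg). \tag{5}$$
The estimator $\widehat D_h$ is the expectation of $\widehat D^\circ$ over the auxiliary Poisson variables. It is a function of the data alone, and its definition does not involve $\beta$ or $L$.

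## 5. Main Result

We bound the fluctuation and the bias separately.

**Theorem 1.** *Let $h$ satisfy (2).*

*(Variance bound.) There is a constant $C_V\ge1$, depending only on $\alpha,\kappa,d,s$, such that $\widehat D_h$ is $C_Vv$-sub-Gaussian. No smoothness is required. In particular, for all $\varepsilon>0$,*
$$\mathbb P\big(|\widehat D_h-\mathbb E\widehat D_h|>\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2n^2h^d}{2C_V}\Big).$$

*(Bias bound.) If $p,q\in\Sigma_\kappa(\beta,L)$ with $0<\beta\le s$, then*
$$|\mathbb E\widehat D_h-D|\le C_Bh^{2\beta},$$
*where $C_B$ depends only on $\alpha,\kappa,d,s,\beta,L$.*

Taking $h=n^{-1/d}$ gives, for all $\beta\le s$ simultaneously,
$$\mathbb P\big(|\widehat D_h-\mathbb E\widehat D_h|>\varepsilon\big)\le2e^{-cn\varepsilon^2},\qquad|\mathbb E\widehat D_h-D|\le Cn^{-2\beta/d}. \tag{6}$$

The trade-off in Theorem 1 cannot be improved. Let $b_n(V)$ be the infimum of $\sup_{p,q\in\Sigma}|\mathbb E\widehat D-D|$ over all estimators $\widehat D$ that are $V$-sub-Gaussian for every $p,q\in\Sigma$.

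**Theorem 2.** *Fix $\beta,L>0$ and $\gamma\in(0,1)$. There are constants $c,C>0$ such that*
$$c\,(n^2V)^{-2\beta/d}\le b_n(V)\le C\,(n^2V)^{-2\beta/d}\qquad\text{for } C/n\le V\le n^{-\gamma},$$
*and $b_n(V)\ge c$ for $V\le c/n$. Moreover, for any $V>0$, an estimator that is $V$-sub-Gaussian at the single pair $p=q=1$ has worst-case bias at least $c\min\{1,(n^2V)^{-2\beta/d}\}$ over $\Sigma$.*

By (1), every estimator satisfying the first inequality in (6) thus has worst-case bias of order at least $n^{-2\beta/d}$.

Combining several bandwidths gives the optimal tail about the true divergence. Define
$$\mathcal E_n(\varepsilon)=\min\big\{n\varepsilon^2,\ n^2\varepsilon^{2+d/(2\beta)}\big\}.$$

**Theorem 3.** *Fix $\beta,L>0$. There are constants $c,C,\varepsilon_0>0$ and an estimator $\widehat D^*$, which uses $\beta$ and $L$ but not $\varepsilon$, such that*
$$\sup_{p,q\in\Sigma}\mathbb P(|\widehat D^*-D|>\varepsilon)\le2e^{-c\,\mathcal E_n(\varepsilon)}\qquad\text{for all }\varepsilon>0.$$
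*Conversely, every estimator $\widehat D$ satisfies*
$$\sup_{p,q\in\Sigma}\mathbb P(|\widehat D-D|>\varepsilon)\ge\tfrac14e^{-C\,\mathcal E_n(\varepsilon)}\qquad\text{for all }0<\varepsilon\le\varepsilon_0.$$

Hence, for $\varepsilon\le\varepsilon_0$ and $\delta\le1/8$, the sample size necessary and sufficient for accuracy $\varepsilon$ with probability $1-\delta$ is of order
$$\frac{\log(1/\delta)}{\varepsilon^2}+\frac{\sqrt{\log(1/\delta)}}{\varepsilon^{1+d/(4\beta)}}.$$

Integrating the tail shows that $\widehat D^*$ has the minimax mean squared error $O(n^{-1}+n^{-8\beta/(4\beta+d)})$. Comparing this with (6) and Theorem 2, sub-Gaussian concentration at scale $n^{-1/2}$ is compatible with the minimax rate if and only if $\beta\ge d/4$.

All the lower bounds use densities that are constant near the boundary. They therefore also hold under the boundary condition of Singh and Póczos (2014a).

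## 6. Proof of Main Result

When $m=0$, $n$ is bounded and Theorem 1 is trivial. We assume $m\ge1$ in its proof.

### 6.1 Lemmas

**Reduction to Poisson samples.** Extend both samples in every block to infinite i.i.d. sequences. In Step 2, keep $\nu$ points instead of $\min(\nu,2m)$, and let $\check D$ be the resulting version of (5). Chernoff's bound gives $\mathbb P(\nu>2m)\le e^{-m/3}$. Since $\widehat F\in[f_-/2,2f_+]$ in both versions,
$$\mathbb P(\check D\ne\widehat D^\circ)\le Ce^{-cn},\qquad|\check D|,\ |\widehat D^\circ|\le C. \tag{7}$$

From now on, $N_i,\hat u_{i,j},W_\xi,Z_Q,\widetilde F$ and $\widehat F$ refer to this modified construction. The kept points then form independent Poisson processes with intensities $mp$ and $mq$. In particular, disjoint cubes contain independent data, and
$$\mathbb E\hat u_{i,j}=u_j:=(P_jp,P_jq).$$

In the next two lemmas, constants depend only on $\alpha,\kappa,d,s$.

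**Envelope Lemma.** *There is a random function $M\ge0$ such that $|W_\xi|+|\nabla_\xi W_\xi|\le CM$ for all $\xi\in\Omega$, and such that for every $x\in\mathcal X$ and $Q\in\mathcal Q(h_0)$,*
$$\mathbb EM(x)\le C,\qquad\int_QM\le Cv(1+N(Q))^R,\qquad\mathbb E\Big(\int_QM\Big)^2\le\frac{Cv}n. \tag{8}$$

*Proof.* Set
$$A_{i,j}(x)=1+N_i(I_0(x))+\frac{N_i(I_j(x))}{\tau_j},\qquad M_j=\prod_{i=1}^jA_{i,j}\prod_{i=j+1}^RA_{i,0},\qquad M=\sum_{j=0}^3M_j.$$
Consider the $(j,r)$ term of $W_\xi$. By (4), its $i$-th argument is bounded by $CA_{i,j}$ if $i\le j$, and by $CA_{i,0}$ if $i>j$. Differentiating in $\xi$ either raises the order of the derivative of $f$ or replaces one argument by a unit vector. The derivatives of $f$ are bounded on $\Omega$, and $A_{i,j}\ge1$. This proves the domination.

The count $N_i(I_j(x))$ is Poisson with mean at most $C\tau_j$, so $\mathbb EA_{i,j}(x)\le C$. Independence of the blocks gives the first bound in (8).

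For the second bound, note that
$$\int_QA_{i,j}\le\frac{C(1+N(Q))}n,\qquad\sup_QA_{i,j}\le\frac{C(1+N(Q))}{\tau_j}.$$
Integrate the first factor of $M_j$ and bound the others by their suprema. Since $\tau_0=1$, this gives $\int_QM_j\le Cn^{-1}\tau_j^{1-j}(1+N(Q))^R$ for every $j$. Now apply (3).

For the third bound, use the Poisson identity
$$\mathbb E[N_i(S)N_i(S')]=\mathbb EN_i(S)\,\mathbb EN_i(S')+\mathbb EN_i(S\cap S').$$
For $x,y\in Q$, it gives $\mathbb E[A_{i,j}(x)A_{i,j}(y)]\le C(1+\tau_j^{-1}\mathbf 1\{y\in I_j(x)\})$. Multiplying over the independent blocks,
$$\mathbb E[M_j(x)M_j(y)]\le C\big(1+\tau_j^{-j}\mathbf 1\{y\in I_j(x)\}\big).$$
The integral of the right side over $Q\times Q$ is at most $Cn^{-2}(1+\tau_j^{1-j})$. By (3), this is at most $Cv/n$. ∎

**Concentration Lemma.** *There is a nonrandom $\mu\in[f_-/2,2f_+]$ such that*
$$\mathbb P(|G-\mathbb EG|>\varepsilon)\le2e^{-cn\varepsilon^2}\qquad(\varepsilon>0), \tag{9}$$
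$$\mathbb P(|\widetilde F-\mathbb E\widetilde F|>\varepsilon)\le4e^{-c\varepsilon^2/v}\qquad(0<\varepsilon\le4w), \tag{10}$$
$$\mathbb P(|\widehat F-\mu|>\varepsilon)\le6e^{-c\varepsilon^2/v}\qquad(\varepsilon>0). \tag{11}$$

*Proof.* Let $\phi_B:\Omega\to\mathbb R$ be nonrandom functions with Lipschitz constants at most $C|B|$. Replacing one observation of block 0 changes at most two of the $\xi_B$, each by at most $1/(2m|B|)$. It therefore changes $\sum_B\phi_B(\xi_B)$ by at most $C/n$. By McDiarmid's inequality, this sum deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-cn\varepsilon^2}$. The choice $\phi_B=|B|f$ gives (9).

The conditional mean of $\widetilde F$ given block 0 is also a sum of this form, with $\phi_B(\xi)=\sum_{Q\subset B}\mathbb EZ_Q(\xi)$. Indeed, the indicator in $Z_Q$ does not depend on $\xi$, so $\phi_B$ has Lipschitz constant at most $C\int_B\mathbb EM\le C|B|$.

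Given block 0, the variables $Z_Q(\xi_B)$ are independent, since each uses only the points in $Q$. There are at most $2^dn$ of them. By (8), each is bounded by $Cv(1+\log n)^R\le Cv/w$, and their variances sum to at most $Cv$. Bernstein's inequality gives
$$\mathbb P\Big(\big|\widetilde F-\mathbb E[\widetilde F\mid\text{block }0]\big|>\frac\varepsilon2\Big)\le2\exp\Big(-\frac{c\varepsilon^2}{v+\varepsilon v/w}\Big).$$
Combining this with the bound for the conditional mean, and using $n\ge1/v$, proves (10).

Let $\mu=\operatorname{median}(\mathbb EG-w,\mathbb E\widetilde F,\mathbb EG+w)$. The median is 1-Lipschitz in the maximum norm, so
$$|\widehat F-\mu|\le\max\{|G-\mathbb EG|,\ |\widetilde F-\mathbb E\widetilde F|\}.$$
This proves (11) for $\varepsilon\le4w$. We also have $|\widehat F-\mu|\le|G-\mathbb EG|+2w$. For $\varepsilon>4w$, the event in (11) therefore implies $|G-\mathbb EG|>\varepsilon/2$, and (9) applies. ∎

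**Approximation Lemma.** *Let $p,q\in\Sigma$ with $\beta\le s$. On each $I\in\mathcal Q(h_j)$ there is a pair $\pi$ of polynomials of degree at most $s$ such that*
$$|u-\pi|+|u_j-\pi|\le Ch_j^\beta\quad\text{on }I. \tag{12}$$
*Moreover, let $\rho=H^{\min(\beta,1)}+n^{-1/4}$. For $x\in B\in\mathcal Q(H)$ and $1\le r\le R+1$,*
$$\mathbb E|\xi_B-u(x)|^r\le C\rho^r. \tag{13}$$

*Proof.* Take for $\pi$ the Taylor polynomial of $u$ of degree $\ell$ at the centre of $I$. The Hölder condition bounds $|u-\pi|$. Since $u_j-\pi=P_j(u-\pi)$ on $I$, (4) gives (12).

The Taylor polynomial of $u$ at any point is within $C$ of $u$ on all of $\mathcal X$, and so is bounded there. By equivalence of norms on polynomials of degree at most $\ell$, the derivatives of $u$ up to order $\ell$ are uniformly bounded. Hence $|u(x)-u(y)|\le C|x-y|^{\min(\beta,1)}$. The average $\bar u_B\in\Omega$ of $u$ over $B$ is thus within $CH^{\min(\beta,1)}$ of $u(x)$.

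A binomial variable with mean $\lambda$ has $r$-th absolute central moment at most $C_r(1+\lambda)^{r/2}$. We have $m|B|\asymp\sqrt n$, and clipping does not increase the distance to $\bar u_B$. Therefore $\mathbb E|\xi_B-\bar u_B|^r\le Cn^{-r/4}$, which proves (13). ∎

### 6.2 Bias Bound

Let $T_\xi$ be the Taylor polynomial of $f$ of degree $R$ at $\xi$. Its derivatives are bounded on bounded sets, uniformly in $\xi\in\Omega$.

**Bias Lemma.** *For every $\xi\in\Omega$ and $Q\in\mathcal Q(h_0)$,*
$$\Big|\int_Q\mathbb EW_\xi-\int_QT_\xi(u)\Big|\le C|Q|h^{2\beta}.$$

*Proof.* The arguments of each multilinear form in $W_\xi$ are independent, so each may be replaced by its mean. Summing over $r$ gives
$$\mathbb EW_\xi=\sum_{j=0}^3\frac1{j!}\nabla^jT_\xi(u_0)\big[(u_j-u_0)^{(j)}\big].$$
By (12), $|u-u_0|\le Ch_0^\beta$. Taylor's theorem therefore gives
$$T_\xi(u)=\sum_{j=0}^3\frac1{j!}\nabla^jT_\xi(u_0)\big[(u-u_0)^{(j)}\big]+O(h_0^{4\beta}),$$
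and $h_0^{4\beta}\le h^{2\beta}$ by (3). The terms with $j=0$ agree.

Fix $j\in\{1,2,3\}$ and a cube $I\in\mathcal Q(h_j)$ inside $Q$. Take $\pi$ from (12), and put $y=\pi-u_0$, so that $|y|\le Ch_0^\beta$ on $I$. Write
$$u-u_0=y+(u-\pi),\qquad u_j-u_0=y+(u_j-\pi),$$
and expand by multilinearity:
$$\nabla^jT_\xi(u_0)\big[(u-u_0)^{(j)}\big]-\nabla^jT_\xi(u_0)\big[(u_j-u_0)^{(j)}\big]=j\,\nabla^jT_\xi(u_0)\big[y^{(j-1)},u-u_j\big]+e_j.$$
By (12) and (3), the remainders satisfy
$$e_1=0,\qquad|e_2|\le Ch^{2\beta},\qquad|e_3|\le Ch_0^\beta h_3^{2\beta}=Ch_0^{2\beta}h^\beta\le Ch^{2\beta}.$$

On $I$, both $u_0$ and $y$ are polynomials in $x$ of degree at most $s$. The coefficients of the linear form $\nabla^jT_\xi(u_0)[y^{(j-1)},\,\cdot\,]$ are therefore polynomials of degree at most $(R-j)s+(j-1)s\le Rs$. By the definition of $P_j$, both coordinates of $u-u_j$ are orthogonal on $I$ to all such polynomials. The leading term thus integrates to zero over $I$. Summing over $I$ and $j$ proves the lemma. ∎

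We now prove the bias bound. Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in $h,p,q$. Since $h^{2\beta}\ge n^{-4\beta/d}$, negligible quantities are $O(h^{2\beta})$. For the same reason, and because the bias is bounded, we may assume that $n$ exceeds any fixed constant.

*The corrected estimate.* For $z,\xi\in\Omega$, we have $|f(z)-T_\xi(z)|\le C|z-\xi|^{R+1}$. By (13),
$$\sum_B\int_B\mathbb E|f(u)-T_{\xi_B}(u)|\le C\rho^{R+1}\le Cn^{-4\beta/d}\le Ch^{2\beta},$$
where we used $R\ge R\min(\beta,1)\ge16\beta$.

The count $N(Q)$ is Poisson with bounded mean. Hence $\mathbb P(N(Q)>\log n)\le n^{-A}\,\mathbb Ee^{AN(Q)}$ is negligible. By (8) and the Cauchy–Schwarz inequality, discarding crowded cubes changes $\mathbb E\widetilde F$ by a negligible amount. Applying the Bias Lemma conditionally on block 0 now gives
$$|\mathbb E\widetilde F-F|\le Ch^{2\beta}. \tag{14}$$

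*Clipping.* By (13), $|\mathbb EG-F|\le C\rho$. Both $\rho$ and $h^{2\beta}$ decrease polynomially in $n$, whereas $w$ decreases logarithmically. So $|\mathbb E\widetilde F-\mathbb EG|\le w/2$ for large $n$. Then (9), (10) and (2) give
$$\mathbb P(\widehat F\ne\widetilde F)\le\mathbb P\big(|\widetilde F-\mathbb E\widetilde F|>\tfrac w4\big)+\mathbb P\big(|G-\mathbb EG|>\tfrac w4\big)\le6\exp(-cw^2n^{1/s}),$$
which is negligible. By (8), we always have $|\widehat F-\widetilde F|\le Cn^2$. Together with (14), this shows that $\bar F:=\mathbb E\widehat F$ satisfies
$$|\bar F-F|\le Ch^{2\beta}. \tag{15}$$

*The logarithm.* Given $\widehat F_0$, the $r$-th product in (5) has mean $(\bar F/\widehat F_0-1)^r$. So $(\alpha-1)\mathbb E[\check D\mid\widehat F_0]$ is the Taylor polynomial of $\log$ of degree $R$ at $\widehat F_0$, evaluated at $\bar F$. Both points lie in $[f_-/2,2f_+]$. By (11), (1) and (2),
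$$\big|(\alpha-1)\mathbb E\check D-\log\bar F\big|\le C\,\mathbb E|\widehat F_0-\bar F|^{R+1}\le Cv^{R/2}\le Cn^{-8s}\le Ch^{2\beta}.$$
By (15), $|\log\bar F-\log F|\le Ch^{2\beta}$. Finally, $\mathbb E\widehat D_h=\mathbb E\widehat D^\circ$, which differs from $\mathbb E\check D$ by a negligible amount by (7). ∎

### 6.3 Variance Bound

The right side of (5) is a Lipschitz function of $(\widehat F_0,\dots,\widehat F_R)$ on $[f_-/2,2f_+]^{R+1}$. At $(\mu,\dots,\mu)$ it equals $\theta=(\log\mu)/(\alpha-1)$. By (11), a union bound and (7),
$$\mathbb P(|\widehat D^\circ-\theta|>\varepsilon)\le6(R+1)e^{-c\varepsilon^2/v}+Ce^{-cn}.$$
The left side vanishes once $\varepsilon$ exceeds a constant. Below that constant, $n\ge1/v\ge c\varepsilon^2/v$. The probability is therefore at most $Ce^{-c\varepsilon^2/v}$ for all $\varepsilon>0$.

By (1), $\widehat D^\circ$ is $Cv$-sub-Gaussian. By Jensen's inequality, so is its conditional expectation $\widehat D_h$. No constant in this argument depends on $\beta$ or $L$. This completes the proof of Theorem 1. ∎

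### 6.4 Upper Bounds in Theorems 2 and 3

For Theorem 2, apply Theorem 1 with $s\ge\max\{\beta,1/\gamma\}$ and $v=V/C_V$.

For Theorem 3, take an integer $s\ge\max\{1,\beta,(4\beta+d)/(8\beta)\}$. For $t=1,\dots,n$, define
$$h(t)=\min\Big\{n^{-1/d},\ \Big(\frac{\sqrt t}n\Big)^{\frac2{4\beta+d}}\Big\},\qquad\eta(t)=\sqrt{\frac tn}+\Big(\frac{\sqrt t}n\Big)^{\frac{4\beta}{4\beta+d}}.$$
The corresponding $v(t)$ lies between $n^{-1}$ and $\max\{n^{-1},n^{-8\beta/(4\beta+d)}\}$, so (2) holds. Both $h(t)^{2\beta}$ and $\sqrt{t\,v(t)}$ are at most $\eta(t)$. With $C_*=C_B+\sqrt{2C_V}$, Theorem 1 shows that the interval
$$J_t=\big[\widehat D_{h(t)}-C_*\eta(t),\ \widehat D_{h(t)}+C_*\eta(t)\big]$$
misses $D$ with probability at most $2e^{-t}$.

Let $\hat t$ be the smallest $t$ for which $J_t\cap\dots\cap J_n$ is nonempty. Define $\widehat D^*$ as the midpoint of $J_{\hat t}\cap\dots\cap J_n$, clipped to $[0,D_{\max}]$.

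For any fixed $t$, all of $J_t,\dots,J_n$ contain $D$ with probability at least $1-4e^{-t}$. On this event $\hat t\le t$, so the midpoint lies in $J_t$. Hence
$$\mathbb P\big(|\widehat D^*-D|>2C_*\eta(t)\big)\le4e^{-t},\qquad t=1,\dots,n.$$

Errors above $D_{\max}$ cannot occur. For $\varepsilon\le D_{\max}$, let $t=\lfloor c_0\mathcal E_n(\varepsilon)\rfloor$. If the constant $c_0$ is small enough, then $t\le n$ and
$$2C_*\eta(t)\le2C_*\big(c_0^{1/2}+c_0^{2\beta/(4\beta+d)}\big)\varepsilon\le\varepsilon.$$
The error probability is thus at most $\min\{1,4e^{1-c_0\mathcal E_n(\varepsilon)}\}$, a bound that also holds trivially when $t=0$. This is at most $2e^{-c_0\mathcal E_n(\varepsilon)/4}$. ∎

### 6.5 Lower Bounds

Throughout this subsection $q=1$. Choose a nonzero smooth function $\psi$ with compact support in $(0,1)^d$, such that $|\psi|\le1$ and $\psi$ changes sign under $x_1\mapsto1-x_1$. Put
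$$g(a)=\frac1{\alpha-1}\log\int_{\mathcal X}(1+a\psi)^\alpha .$$
This function is even and smooth near $0$, with $g(0)=0$ and $g''(0)=\alpha\int\psi^2>0$. For small enough $a_1\in(0,\frac12]$ and $c_1>0$, we therefore have
$$g'(a)\ge c_1a,\qquad g(a)\ge c_1a^2/2\qquad(0\le a\le a_1). \tag{16}$$

For an integer $k\ge1$ and signs $\sigma_z$ indexed by $z\in\{0,\dots,k-1\}^d$, let
$$p_\sigma(x)=1+a\sum_z\sigma_z\psi(kx-z).$$
The bumps have disjoint supports and integral zero, and $p_\sigma$ has Hölder constant at most $Cak^\beta$. After decreasing $a_1$ if necessary, $p_\sigma\in\Sigma$ whenever $0\le a\le a_1k^{-\beta}$. The symmetry of $\psi$ gives $D_\alpha(p_\sigma\|1)=g(a)$ for every $\sigma$.

Let $\mathbb P_0$ be the law of the data when $p=1$. Let $\bar{\mathbb P}$ be the average of the laws under $p_\sigma$ over uniformly random signs. For independent sign vectors $\sigma,\sigma'$,
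$$\mathbb E_0\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_0}\Big)^2=\mathbb E_{\sigma,\sigma'}\Big(1+\frac{a^2\int\psi^2}{k^d}\sum_z\sigma_z\sigma_z'\Big)^n\le\Big(\cosh\frac{na^2}{k^d}\Big)^{k^d}\le\exp\Big(\frac{n^2a^4}{2k^d}\Big).$$
By Jensen's inequality,
$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le\frac{n^2a^4}{2k^d}. \tag{17}$$

**Lower bounds in Theorem 2.** Suppose $\widehat D$ is $V$-sub-Gaussian under $\mathbb P_0$ and has worst-case bias $b$. For any law $\mathbb P_1$ and any $\lambda>0$, the Donsker–Varadhan inequality gives
$$\lambda(\mathbb E_1\widehat D-\mathbb E_0\widehat D)\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log\mathbb E_0e^{\lambda(\widehat D-\mathbb E_0\widehat D)}\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\frac{\lambda^2V}2.$$
Optimizing over $\lambda$ yields the standard transportation bound (Boucheron et al., 2013, Chapter 4)
$$\mathbb E_1\widehat D-\mathbb E_0\widehat D\le\sqrt{2V\,\mathrm{KL}(\mathbb P_1\|\mathbb P_0)}. \tag{18}$$

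Take $\mathbb P_1=\bar{\mathbb P}$. The left side of (18) is at least $g(a)-2b$, so (16) and (17) imply
$$\frac{c_1a^2}2-2b\le a^2\sqrt{\frac{n^2V}{k^d}}.$$
Choose $k=\lceil(16n^2V/c_1^2)^{1/d}\rceil$ and $a=a_1k^{-\beta}$. Then
$$b\ge\frac{c_1a^2}8\ge c\min\{1,(n^2V)^{-2\beta/d}\}.$$

Next let $\mathbb P_1$ be the law under $p=1+a_1\psi$. Then $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le na_1^2$, and (18) gives $g(a_1)-2b\le a_1\sqrt{2nV}$. Hence $b\ge c$ whenever $V\le c/n$, for small enough $c$. ∎

**Lower bound in Theorem 3.** The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) states that the two error probabilities of any test between laws $\mathbb P$ and $\mathbb P'$ sum to at least $\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$.

Suppose each of the two laws is a mixture of laws from $\Sigma$ sharing a common value of $D$, and that the two values differ by at least $3\varepsilon$. Apply the inequality to the test that selects the value nearer to $\widehat D$. This gives
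$$\sup_{p,q\in\Sigma}\mathbb P(|\widehat D-D|>\varepsilon)\ge\tfrac14e^{-\mathrm{KL}}, \tag{19}$$
where $\mathrm{KL}$ is the divergence between the two laws. For $\varepsilon$ below a small constant $\varepsilon_0$, we use two such pairs.

First, choose $a\le a_1$ with $g(a)=3\varepsilon$, so that $a^2\le6\varepsilon/c_1$. Let $k=\lfloor(a_1/a)^{1/\beta}\rfloor\ge1$. By (17), the pair $\bar{\mathbb P},\mathbb P_0$ has
$$\mathrm{KL}\le Cn^2a^{4+d/\beta}\le Cn^2\varepsilon^{2+d/(2\beta)}.$$

Second, compare $p=1+a\psi$ with $p=1+a'\psi$, where $a=a_1/2$ and $a'=a+6\varepsilon/(c_1a_1)\le a_1$. By (16), $g(a')-g(a)\ge3\varepsilon$. Both densities are at least $1/2$. Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$-divergence gives
$$\mathrm{KL}\le2n(a'-a)^2\le Cn\varepsilon^2.$$

Using the pair with the smaller bound in (19) completes the proof. ∎

## 7. Example

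Take $d=8$. The table gives the guaranteed order of the bias for estimators that are sub-Gaussian at scale $n^{-1/2}$.

| $\beta$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Singh and Póczos (2014a) | $n^{-1/9}$ | $n^{-1/5}$ | $n^{-1/3}$ | $n^{-1/2}$ |
| Theorem 1 (optimal by Theorem 2) | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1}$ | $n^{-2}$ |

Now let $\beta=1$, and ask for accuracy $\varepsilon=n^{-1/4}$. The plug-in bound gives no guarantee, because its bias term exceeds $\varepsilon$. The median over subsamples of the estimator of Krishnamurthy et al. (2014) has a failure bound of $\exp(-cn^{1/6})$. The same device applied to a minimax estimator gives $\exp(-cn^{1/4})$. Theorem 3 shows that the best achievable worst-case failure probability is $\exp(-\Theta(n^{1/2}))$.

## 8. Conclusion

For Hölder densities bounded above and below, sub-Gaussian concentration at scale $n^{-1/2}$ forces a bias of order $n^{-2\beta/d}$, and this bias is attainable. We have also determined the optimal error exponent, up to a constant factor, at every accuracy below a fixed constant. The constants in our construction grow quickly with $s$ and $d$, and we have not evaluated the estimator numerically. Finding sharp constants and a practical estimator with the same guarantees remain open problems.
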